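# Signed Rank Estimation over Non-Convex Parameter Sets: A Chernoff–Savage Theorem for Recovery under Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multivariate signed rank estimator of Hössjer and Croux minimizes a rank-weighted sum of residual lengths. We study it, with normal scores, in a linear model with Gaussian design and responses of fixed dimension. The parameter set need not be convex: it may be any subset of exponentially many subspaces whose dimension is at most a fixed fraction, less than one, of the number of scalar observations. The errors may be any vector independent of the design with bounded rank dispersion $m$, a quantity that never exceeds their root mean square. We prove that on bounded sets, with any penalty, the minimum of the rank criterion is asymptotically at least the least squares minimum under Gaussian errors of standard deviation $m$. For Gaussian errors the two minima agree. On a separated finite set of at most exponential size, the rank estimator is therefore as reliable, up to an exponentially small term, as the best estimator is under Gaussian errors of any fixed level above $m$. For errors of bounded root mean square, no symmetric norm of the residual lengths that is efficient for Gaussian errors can improve on the level $m$.

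**Key words and phrases.** Chernoff–Savage theorem, Gaussian comparison, high-dimensional regression, non-convex constraints, signal recovery, signed ranks, ultrametricity.

## 1 Introduction

The usual argument for normal scores is that they lose nothing against least squares when the errors are Gaussian, and gain when they are not. This argument is local, since it compares two criteria through their quadratic expansions at the true parameter. Here we prove a global version, for models in which no such expansion is available.

For $x=(x_1,\dots,x_n)$ with $x_i\in\mathbb R^p$, put $N=np$ and let $|x|_n=(N^{-1}\sum\|x_i\|^2)^{1/2}$ be the root mean square. Let $G$ be the distribution function of the length of a standard normal vector in $\mathbb R^p$. Put $h=G^{-1}$ and $a_n(i)=n\int_{(i-1)/n}^{i/n}h$. The rank dispersion of $x$ is

$$D_n(x)=\frac1N\sum_{i=1}^n a_n(R(\|x_i\|))\,\|x_i\|=\frac1p\int_0^1h\,q_x ,\tag{1.1}$$

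where $R$ denotes rank and $q_x$ is the empirical quantile function of the lengths $\|x_i\|$. This is the criterion of Hössjer and Croux (1995), with the scores that they found optimal for Gaussian data. It is a norm, because the scores increase. Since $\int h^2=p$,

$$D_n(x)\le |x|_n .\tag{1.2}$$

Hössjer and Croux conclude with the detection of one time-varying signal in noise. We allow many signals to be present at once:

$$X_i=S_i\mu+e_i,\qquad i=1,\dots,n,\qquad \mu\in\Theta\subset\mathbb R^d ,\tag{1.3}$$

or briefly $X=S\mu+e$. The $S_i$ are observed $p\times d$ Gaussian matrices, $p$ is fixed, and $d$ and the closed set $\Theta$ may depend on $n$. The signed rank estimator is

$$\hat\mu_n=\arg\min_{\theta\in\Theta}D_n(X-S\theta).\tag{1.4}$$

We have in mind sets such as a codebook, the binary vectors of multi-user detection, or the sparse vectors of best subset selection.

Least squares reacts to an error vector $e$ as if it were Gaussian noise of level $|e|_n$. We will show, under a size condition on $\Theta$ and no condition on its shape, that (1.4) recovers $\mu$ at least as well as least squares does in Gaussian noise of any fixed level above $D_n(e)$. Recovery means here that $\mu$ fits better than all points beyond a given distance from it. By (1.2), this is a statement of Chernoff–Savage type. When $|e|_n$ is bounded, the level $D_n(e)$ is also the best possible, among all symmetric norms of the residual lengths that lose nothing for Gaussian errors.

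The local result is due to Chernoff and Savage (1958). Multivariate versions were given by Hallin and Paindaveine (2002) for elliptical models, and related bounds for optimal transport ranks by Huang and Sen (2023) and Ding et al. (2026). For growing dimension, Wang et al. (2020) and Yang and Wang (2024) obtain rates of convergence for rank-type estimators. Lemma 6 of the latter paper is essentially the population form of our Theorem 2.1 for a set with one point. Exact results for $d$ proportional to $n$ are available for convex problems (El Karoui et al., 2013; Thrampoulidis et al., 2018). Without convexity, the Gaussian min-max inequality used by Thrampoulidis et al. bounds each criterion from one side only, so it does not compare two criteria. For independent Gaussian codewords, Lapidoth (1996) showed that the rate attainable by least squares decoding depends only on the noise power. We know of no earlier sharp comparison of a rank criterion with least squares over general non-convex sets. Our proof evaluates neither minimum. It exchanges one observation at a time, and controls each exchange by the ultrametricity theorem of Panchenko (2013a).

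Section 2 contains the comparison theorem. Error probabilities and resistance to outliers are treated in Section 3, and optimality in Section 4. Some efficiencies are computed in Section 5. The proofs are collected in the Appendix.

## 2 Comparison of the two criteria

Throughout, $L\ge2$ is a constant and $Z=(Z_1,\dots,Z_n)$ is standard normal in $\mathbb R^N$ and independent of $S$. Two conditions will be used.

(i) The dimension $p$ is fixed, the entries of $S_1,\dots,S_n$ are independent $N(0,1)$, and $e$ is non-random.

(ii) The non-empty set $T\subset\mathbb R^d$ lies in a union of at most $\exp(Ln)$ linear subspaces, each of dimension at most $(1-1/L)N$.

Random errors independent of $S$ are covered by conditioning. They need not be symmetric, independent or identically distributed. A covariance matrix $\Sigma$ for the rows of $S$ is absorbed by passing to $\Sigma^{1/2}T$.

Condition (ii) holds for every set with at most $\exp(Ln)$ points when $n\ge 2$, and for every set when $d\le(1-1/L)N$. It holds for any translate of the $k$-sparse vectors when $k+1\le(1-1/L)N$ and $\log\binom dk\le Ln$.

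**Theorem 2.1** *There is a sequence $\delta_n\to0$, depending only on $p$ and $L$, with the following property. Suppose (i) and (ii) hold, $\sup_T\|t\|\le L$ and $D_n(e)\le L$. Then, for every $\lambda:T\to\mathbb R$ that is bounded below,*

$$E\inf_{t\in T}\{D_n(e+St)+\lambda(t)\}\ \ge\ E\inf_{t\in T}\{|D_n(e)Z+St|_n+\lambda(t)\}-\delta_n .\tag{2.1}$$

Here $t$ stands for $\mu-\theta$ and $\lambda$ for a penalty. Both infima are within $O_P(n^{-1/2})$ of their expectations, by Gaussian concentration. For Gaussian errors, (1.2) supplies the reverse inequality.

**Corollary 2.2** *Let $S$, $T$ and $\lambda$ be as in Theorem 2.1, and fix $\sigma>0$. Then, uniformly in $d$, $T$ and $\lambda$,*

$$E\Big|\inf_{T}\{|\sigma Z+St|_n+\lambda(t)\}-\inf_{T}\{D_n(\sigma Z+St)+\lambda(t)\}\Big|\to0 .$$

The corollary applies to a subset $A$ of $T$ and to $T\setminus A$. Thus, if one criterion prefers $A$ to $T\setminus A$ by a fixed margin with probability tending to one, so does the other. This is a global counterpart of asymptotic efficiency 1.

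## 3 Error probabilities and resistance to outliers

Our benchmark is least squares applied to the Gaussian data $Y=S\mu+\sigma Z$. Let

$$\mathcal P(r,\sigma)=P\Big(\inf_{\theta\in\Theta,\ \|\theta-\mu\|\ge r}|Y-S\theta|_n\le|Y-S\mu|_n\Big)\tag{3.1}$$

be the probability that points at distance at least $r$ fit as well as $\mu$.

**Theorem 3.1** *Suppose (i) holds and $\mu-\Theta$ satisfies (ii). Let $r>0$ and $0<\sigma_0<\sigma$. There are positive $c$, $\varepsilon$ and $n_0$, depending only on $p,L,r,\sigma_0,\sigma$, such that the following holds whenever $n\ge n_0$ and $D_n(e)\le\sigma_0$. If $\mathcal P(r,\sigma)\le1-\exp(-cn)$, then with probability at least $1-\exp(-cn)$,*

$$\inf_{\theta\in\Theta,\ \|\theta-\mu\|\ge r}D_n(X'-S\theta)>D_n(X'-S\mu)\tag{3.2}$$

*for all $X'$ obtained by replacing at most $\varepsilon n$ of the $X_i$. In particular, whatever the value of $\mathcal P(r,\sigma)$,*

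$$P(\|\hat\mu_n-\mu\|\ge r)\le\mathcal P(r,\sigma)+\exp(-cn).\tag{3.3}$$

The set $\Theta$ may be unbounded, and the replaced responses may be chosen with knowledge of $S$. For separated sets, the benchmark becomes the best of all estimators.

**Corollary 3.2** *Suppose (i) holds and $\Theta$ has at most $\exp(Ln)$ points, at mutual distances at least $r$. Let $n\ge n_0$ and $D_n(e)\le\sigma_0<\sigma$. Then*

$$\frac1{\#\Theta}\sum_{\mu\in\Theta}P(\hat\mu_n\ne\mu)\le\inf_{\tilde\mu}\frac1{\#\Theta}\sum_{\mu\in\Theta}P\big(\tilde\mu(S,S\mu+\sigma Z)\ne\mu\big)+\exp(-cn),$$

*where the infimum is over all estimators.*

For sets that are not separated, (3.1) is an upper bound for the probability that least squares errs by $r$ or more, and it need not be sharp. For such sets we compare recovery in the sense of (3.1) and (3.2). We do not claim that the two estimation errors are always ordered. The proofs also give no numerical values for $\delta_n$ and $n_0$.

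## 4 Optimality of $D_n$

Call a norm $M_n$ on $(\mathbb R^p)^n$ *invariant* if it depends only on the unordered lengths $\|x_i\|$. Examples are $|\cdot|_n$ and the criteria of Hössjer and Croux with any positive non-decreasing scores.

We say that $(M_n)$ *tolerates* a sequence of errors $e=e^{(n)}$, independent of $S$, *at level $\sigma$* if the following holds. Let $\Theta_n$ be any finite sets with $\log\#\Theta_n=O(n)$ and mutual distances bounded away from zero. Let $\mu_n\in\Theta_n$ be such that least squares recovers $\mu_n$ from $S\mu_n+\sigma Z$ with probability tending to one. Then $\mu_n$ minimizes $M_n(S\mu_n+e-S\theta)$ over $\Theta_n$ with probability tending to one.

Call $(M_n)$ *efficient* if it tolerates standard normal errors at every level $\sigma>1$. By Theorem 3.1, $(D_n)$ is efficient, and it tolerates non-random errors at every level above $\limsup D_n(e)$.

**Theorem 4.1** *Suppose (i) holds and $\sup_n|e^{(n)}|_n<\infty$. Then no efficient sequence of invariant norms tolerates $e$ at any level $\sigma<\limsup D_n(e)$.*

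Hence $\limsup D_n(e)$ is the exact threshold for $D_n$. Within the efficient invariant norms, this one criterion attains the lowest threshold for all such error sequences simultaneously. The theorem says nothing about procedures that do not minimize such a norm.

## 5 Guaranteed efficiencies

Let the errors be i.i.d. with law $F$, and let $q$ be the quantile function of $\|e_1\|$. Put

$$m(F)=\frac1p\int_0^1hq,\qquad \sigma(F)^2=\frac1p\int_0^1q^2 .$$

If $m(F)<\sigma$, then (3.3) holds with $o(1)$ in place of $\exp(-cn)$. To see this, take $\sigma_0$ between $m(F)$ and $\sigma$, and treat the errors beyond a large constant as replaced observations. By Hölder's inequality, $m(F)$ is finite as soon as $F$ has a moment of order greater than one.

Least squares does not tolerate errors of finite variance at any level below $\sigma(F)$, by (A.11) below. The ratio $\sigma(F)^2/m(F)^2\ge1$ is therefore a gain in noise power, guaranteed over all the sets $\Theta_n$ of Section 4. It equals one only if $q$ is proportional to $h$.

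Table 1 gives this ratio for impulsive noise, where $\|e_1\|$ is a positive constant with probability $\alpha$ and zero otherwise. It then equals $p\alpha/(\int_{1-\alpha}^1h)^2$.

Table 1: Guaranteed efficiencies for impulsive noise

| $\alpha$ | 1 | 0.5 | 0.1 | 0.01 |
|---|---|---|---|---|
| $p=1$ | 1.57 | 1.24 | 2.35 | 11.96 |
| $p=2$ | 1.27 | 1.27 | 3.09 | 17.97 |

As an example, let $\Theta$ consist of orthogonal vectors of length $a$, so that the $S\theta$ are independent Gaussian codewords. Then (1.4) attains every rate below $\frac12\log(1+a^2/m(F)^2)$ per real coordinate. Lapidoth's rate for least squares is $\frac12\log(1+a^2/\sigma(F)^2)$.

## A Appendix

We use the Efron–Stein inequality and Gaussian concentration freely (see Boucheron et al., 2013). The letter $W$ denotes a standard normal vector in $\mathbb R^p$. Note that $E\|q_Z-h\|_2^2\to0$. With $\bar h=\int h$, Chebyshev's sum inequality gives

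$$D_n(x)\ge\bar hN^{-1}\sum\|x_i\| .\tag{A.1}$$

**Lemma A.1** *Let $\mathcal V$ be the union of subspaces in (ii), and $\Lambda=\sup\{|St|_n:t\in\mathcal V,\|t\|\le1\}$. There are positive $c_0,C_0$, depending on $p$ and $L$, such that $E\Lambda\le C_0$ and the event*

$$\mathcal E=\{\Lambda\le C_0,\ \ D_n(St)\ge c_0\|t\|\text{ for all }t\in\mathcal V\}$$

*has probability at least $1-2\exp(-n)$.*

**Proof.** On each subspace, the operator norm of $S$ exceeds $2\sqrt N+y$ with probability at most $\exp(-y^2/2)$. A union bound gives $C_0$ with $E\Lambda\le C_0$ and $P(\Lambda>C_0)\le\exp(-n)$.

For a unit vector $t$ and $0<\kappa<1$, (A.1) yields

$$P(D_n(St)\le2\kappa)\le\exp(2N/\bar h)\,\big(E\exp(-\|W\|/\kappa)\big)^n\le(C\kappa)^N .$$

The unit sphere of each subspace has a $(\kappa/C_0)$-net with at most $(3C_0/\kappa)^{(1-1/L)N}$ points. The probability that $D_n(St)\le2\kappa$ at some net point is thus at most $\exp(Ln)(3C_0C)^N\kappa^{N/L}$. Choose $c_0=\kappa$ so that this is at most $\exp(-n)$, and pass from the nets to the spheres by (1.2). $\square$

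**Lemma A.2** *There is a function $\psi$, depending only on $p$, with $\psi(\varepsilon)\to0$ as $\varepsilon\to0$, such that*

$$\big|[D_n(e+v)-D_n(e)]-[D_n(e'+v)-D_n(e')]\big|\le\psi(\varepsilon)|v|_n$$

*for all $v$, whenever $e_i\ne e_i'$ for at most $\varepsilon n$ indices.*

**Proof.** By continuity, we may assume that the lengths are distinct and non-zero in $e$, and likewise in $e'$. The same then holds for $e+sv$ and $e'+sv$, except at finitely many $s$. The derivative of $D_n(e+sv)$ is $N^{-1}\sum a_n(R_i)U_i^Tv_i$, where $R_i$ and $U_i$ are the rank and direction of $e_i+sv_i$. Define $R_i'$ and $U_i'$ in the same way from $e'$. If $e_i=e_i'$, then $U_i=U_i'$ and $|R_i-R_i'|\le\varepsilon n$.

Comparing $a_n$ with the scores of a Lipschitz function $h_1$, we obtain

$$\big|(a_n(R_i)U_i-a_n(R_i')U_i')_{i\le n}\big|_n\le2\|h-h_1\|_2+\mathrm{Lip}(h_1)\varepsilon+2\|h_1\|_\infty\sqrt\varepsilon .$$

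Let $\psi(\varepsilon)$ be the infimum of the right side over $h_1$, and integrate over $0\le s\le1$. $\square$

The main step concerns a criterion that is a sum over the observations. Fix $Q>0$ and $m\ge0$. Let $\xi$ be a bounded random vector in $\mathbb R^p$, coupled with a standard normal $z$ so that $E\xi^Tz=pm$. Let $\xi_1,\xi_2,\dots$ be i.i.d. copies of $\xi$, independent of $S$ and $Z$. Let $\rho\ge0$ be a continuous function on $\mathbb R^p$, of at most quadratic growth, such that

$$E\rho(V)\ge EV^TW\quad\text{for every square integrable }V\text{ and every coupling with }W .\tag{A.2}$$

**Proposition A.3** *Let $T_n$ be finite subsets of centred Euclidean spheres of radius $\sqrt Q$, with $\log\#T_n=O(n)$. For any functions $\lambda_n$,*

$$E\min_{T_n}\Big\{\frac1N\sum_{i=1}^n\rho(\xi_i+S_it)+\lambda_n(t)\Big\}\ge E\min_{T_n}\{|mZ+St|_n+\lambda_n(t)\}-o(1).$$

We first compare single observations. Fix $\beta>0$ and put $\ell_s(y)=\|y\|^2/(2s)+ps/2$ for $s>0$. Let $\Gamma$ be a random probability measure on a finite subset of such a sphere, independent of $(S_1,Z_1,\xi_1)$. Write $\langle\cdot\rangle$ for the average over independent draws $t,t_1,t_2,\dots$ from $\Gamma$. Define

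$$A(s)=-\frac1\beta E\log\langle\exp(-\beta\ell_s(mZ_1+S_1t))\rangle,\qquad B=-\frac1\beta E\log\langle\exp(-\beta\rho(\xi_1+S_1t))\rangle .$$

Write $A'(s)=p(1-\nu^2)/2$ with $\nu\ge0$. Then $ps^2\nu^2$ is the expected mean of $\|mZ_1+S_1t\|^2$ after $\Gamma$ has been reweighted by a decreasing function of that quantity. This and Jensen's inequality give

$$s^2\nu^2\le m^2+Q,\qquad 0\le A(s)\le \frac{p(m^2+Q)}{2s}+\frac{ps}2,\qquad0\le B\le E\rho(\xi_1+\sqrt Q\,Z_1).\tag{A.3}$$

The overlaps are $\omega_{l,l'}=t_l^Tt_{l'}/Q$. For $k\ge2$, $j\ge1$ and a monomial $f$ in the overlaps of $t_1,\dots,t_k$, put

$$\Delta(f,k,j)=\Big|kE\langle f\omega_{1,k+1}^j\rangle-E\langle f\rangle E\langle\omega_{1,2}^j\rangle-\sum_{l=2}^kE\langle f\omega_{1,l}^j\rangle\Big| .$$

The equations $\Delta=0$ are the identities of Ghirlanda and Guerra (1998).

A Ruelle cascade, with parameters $0=w_0<\dots<w_J\le Q$ and $0<\zeta_0<\dots<\zeta_{J-1}<1$, is a certain random probability $(v_\alpha)$ on $\mathbb N^J$. The overlap of $\alpha$ and $\alpha'$ is $w_j/Q$, where $j$ is the length of their common initial segment. We need two published facts.

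(P1) Suppose the off-diagonal overlap arrays of measures $\Gamma_n$ converge in distribution, and every $\Delta(f,k,j)$ tends to zero. Then the limit is also a limit in distribution of off-diagonal overlap arrays of cascades (Panchenko, 2013a; 2013b, Section 2.4).

(P2) Put $w_{J+1}=Q$, $\zeta_J=1$, $\gamma_j=\beta\zeta_j$ and $d_j=w_{j+1}-w_j$. For a continuous $\ell\ge0$ of at most quadratic growth, let $Y_{J+1}=\ell$ and

$$Y_j(y)=-\gamma_j^{-1}\log E\exp\big(-\gamma_jY_{j+1}(y+\sqrt{d_j}\,W)\big).$$

Let $\chi_\alpha$ be centred jointly Gaussian vectors, independent of the weights, with $E\chi_\alpha\chi_{\alpha'}^T=w_jI_p$ for $j$ as above. Then

$$-\beta^{-1}E\log\sum_\alpha v_\alpha\exp(-\beta Y_J(y+\chi_\alpha))=Y_0(y)$$

(Panchenko, 2013b, Theorem 2.9).

**Lemma A.4** *Fix $s>0$. Along any sequence of measures $\Gamma_n$ for which every $\Delta(f,k,j)$ tends to zero,*

$$\limsup\,\{A(s)-sA'(s)-\max(1,\nu)B\}\le0 .\tag{A.4}$$

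**Proof.** *Step 1: cascades.* For a cascade, define $A(s)=EY_0(mZ_1)$ with $\ell=\ell_s$, and $B=EY_0(\xi)$ with $\ell=\rho$. Let $\gamma(w)=\gamma_j$ on $[w_j,w_{j+1})$, and put

$$s_w=s+\int_w^Q\gamma,\qquad I=\frac{m^2}{s_0}+\int_0^Q\frac{dw}{s_w},\qquad\nu_w^2=\frac{m^2}{s_0^2}+\int_0^w\frac{dw'}{s_{w'}^2}.$$

For $\ell_s$ the recursion consists of Gaussian integrals, and it gives

$$Y_j(y)=\frac{\|y\|^2}{2s_{w_j}}+\frac p2\Big(s+\int_{w_j}^Q\frac{dw}{s_w}\Big).$$

Hence

$$A(s)=\tfrac p2(s+I),\qquad\nu=\nu_Q,\qquad A(s)-sA'(s)=\tfrac p2(I+s\nu^2).\tag{A.5}$$

Now take $\ell=\rho$. Inserting extra points $w_j$, with the same function $\gamma$, does not change $Y_0$. So the mesh may be taken as small as we wish, and we keep the notation for the refined partition. The next construction is a discrete analogue of the control representation of Auffinger and Chen (2015).

Start from $V_0=\xi$ and $u_0=(m/s_0)z$. Given the past, let $W_j'$ have density proportional to $\exp(-\gamma_jY_{j+1}(V_j+\sqrt{d_j}\,\cdot))$ with respect to the standard normal law. Its relative entropy $H_j$ satisfies

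$$Y_j(V_j)=E[Y_{j+1}(V_j+\sqrt{d_j}\,W_j')\mid\text{past}]+H_j/\gamma_j .$$

By the transportation inequality of Talagrand (1996), $W_j'$ can be coupled with a standard normal $W_j$, independent of the past, so that $E[\|W_j'-W_j\|^2\mid\text{past}]\le2H_j$. The triangular coupling in his proof depends measurably on $V_j$. Set

$$V_{j+1}=V_j+\sqrt{d_j}\,W_j',\qquad u_{j+1}=u_j+b_jW_j,\qquad b_j=(\nu_{w_{j+1}}^2-\nu_{w_j}^2)^{1/2}.$$

Then $u_j$ is $N_p(0,\nu_{w_j}^2I_p)$. Since $H_j\le\gamma_jY_j(V_j)$ and $Y_j$ has at most quadratic growth, each $V_j$ is square integrable. Write $V$ and $u$ for the terminal values, and $K=\sum EH_j/\gamma_j$. Summing over $j$ gives $B=E\rho(V)+K$.

Later increments of $u$ are centred and independent of the past, so

$$Eu^TV=\frac{pm^2}{s_0}+\sum_j\sqrt{d_j}\,\big(pb_j+Eu_{j+1}^T(W_j'-W_j)\big).$$

Moreover,

$$\sqrt{d_j}\,u_{j+1}^T(W_j'-W_j)\ge-\tfrac12\gamma_jd_j\|u_{j+1}\|^2-\|W_j'-W_j\|^2/(2\gamma_j).$$

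By (A.2), $Eu^TV\le\nu E\rho(V)$. Therefore

$$\max(1,\nu)B\ge Eu^TV+K\ge p\Big(\frac{m^2}{s_0}+\sum_jb_j\sqrt{d_j}-\frac12\sum_j\gamma_jd_j\nu_{w_{j+1}}^2\Big).$$

As the mesh tends to zero, the right side tends to $p(I-\frac12\int_0^Q\gamma(w)\nu_w^2\,dw)$. Since $\gamma=-ds_w/dw$, integration by parts shows that the integral equals $I-s\nu^2$. By (A.5), $\max(1,\nu)B\ge A(s)-sA'(s)$ for every cascade.

*Step 2: passage to the limit.* Take a subsequence along which the upper limit in (A.4) is attained and the overlap arrays converge. Choose cascades as in (P1).

For either loss $\ell$, let $\Xi=\langle\exp(-\beta\ell)\rangle\in(0,1]$ be the average in the definition of $A$ or $B$. For a cascade, let $\Xi$ be the sum in (P2), with $y=mZ_1$ or $y=\xi$. In both cases $E\Xi^k$ is the expectation of the same bounded continuous function of the off-diagonal overlaps of $k$ draws. Indeed, the last step of the recursion completes each variance to $Q$.

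Thus $\Xi$ has the same limit law along both sequences. Also $0\le-\log\Xi\le\beta\langle\ell\rangle$ is bounded in $L^2$, and similarly for cascades. So $B$, and $A(s')$ for every $s'>0$, have the same limits along both sequences.

The functions $A(s')-ps'/2$ are concave in $1/s'$. For cascades, (A.5) gives $0\le A''(s')\le p(m^2+Q)/s'^3$, so the common limit is differentiable. Hence $A'(s)$ also has the same limit along both sequences, and (A.4) follows from Step 1. $\square$

**Proof of Proposition A.3.** We use a cavity computation in the manner of Aizenman et al. (2003), with the perturbation of Panchenko (2013b, Section 3.2). Choosing a free parameter at a minimum, so as to control a derivative, is in the spirit of Mourrat (2021).

Fix $\beta>0$ and $0<\eta<1$. Let $\mathcal S$ consist of $\eta,\eta(1+\eta),\eta(1+\eta)^2,\dots$, up to and including the first term above $\bar s=1+\sqrt{m^2+Q}$. Let $g_1,g_2,\dots$ be centred Gaussian processes on $T_n$ with covariances $(t^Tt'/Q)^j$, independent of each other and of everything else. For $x\in[0,3]^{\mathbb N}$, put $g=n^{3/8}\sum_j2^{-j}x_jg_j$, so that $\operatorname{Var}g(t)\le3n^{3/4}$. For $0\le i\le n$, define

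$$\mathcal H_i(t)=\sum_{l\le i}\ell_s(mZ_l+S_lt)+\sum_{l>i}\rho(\xi_l+S_lt)+N\lambda_n(t),$$

$$F_i(s)=-\beta^{-1}E\log\sum_{t\in T_n}\exp(-\beta\mathcal H_i(t)+g(t)).$$

For $i\ge 1$, delete the term $l=i$ from $\mathcal H_i$. Let $\Gamma$ be the probability measure proportional to the resulting exponential weights, and let $\varphi$ be the logarithm of their sum. Define $A$, $B$ and $\nu$ from this $\Gamma$ and observation $i$. By the symmetry of the first $i$ observations,

$$F_i(s)-F_{i-1}(s)=A(s)-B,\qquad F_i'(s)=ip(1-\nu^2)/2 .\tag{A.6}$$

*Step 1: the identities hold on average over $x$.* All bounds in this step are uniform in $i$ and $s\in\mathcal S$. Removing a further observation changes $\varphi$ by at most $\beta$ times the average of its loss under a measure independent of that observation. This average has a bounded second moment. The Efron–Stein and Gaussian Poincaré inequalities give $\operatorname{Var}\varphi=O(n)$.

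Fix $j$, put $b=2^{-j}n^{3/8}$, and regard $\varphi$ as a function of $y=x_j$. Then $\varphi'=b\langle g_j\rangle$ and $\varphi''=b^2\langle(g_j-\langle g_j\rangle)^2\rangle$. Gaussian integration by parts gives $E\varphi'=b^2y(1-E\langle\omega_{1,2}^j\rangle)\in[0,6b^2]$. Thus

$$\int_1^2E\langle(g_j-\langle g_j\rangle)^2\rangle\,dy\le6 .$$

With $\kappa=n^{-1/8}$, convexity of $\varphi$ gives

$$E|\varphi'(y)-E\varphi'(y)|\le E\varphi'(y+\kappa)-E\varphi'(y-\kappa)+C\sqrt n/\kappa .$$

The integral of the right side over $[1,2]$ is $O(n^{5/8})$. Together these bounds give

$$\int_1^2E\langle|g_j-E\langle g_j\rangle|\rangle\,dy=O(n^{1/4}).$$

Another integration by parts shows that $|E\langle fg_j(t_1)\rangle-E\langle f\rangle E\langle g_j\rangle|=by\,\Delta(f,k,j)$. Hence $E_x\Delta(f,k,j)=O(n^{-1/8})$, where $E_x$ averages over independent $x_j$ uniform on $[1,2]$.

Let $r_{i,s}(x)$ be the positive part of the expression in braces in (A.4). It is bounded, by (A.3). By Lemma A.4 and a diagonal argument, it falls below any given positive number once finitely many of the $\Delta$'s are small enough. Therefore

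$$\max_{i\le n,\ s\in\mathcal S}E_xr_{i,s}(x)\to0 .\tag{A.7}$$

*Step 2: choice of $s$.* Since $F_i(s)-ips/2$ is concave in $1/s$, (A.6) gives

$$F_i(\alpha s)-F_i(s)\le\tfrac12ips\,(\alpha-1)(1-\nu^2/\alpha),\qquad\alpha>0 .\tag{A.8}$$

For fixed $x$, let $s$ minimize $F_{i-1}$ on $\mathcal S$. By (A.3) and (A.6), $F_i-F_{i-1}$ is bounded on $\mathcal S$. So the left side of (A.8) is at least $-C_\eta$ whenever $\alpha s\in\mathcal S$.

Taking $\alpha=1+\eta$ gives $\nu^2\le1+\eta+C_\eta/i$. This also holds at the largest point of $\mathcal S$, where $\nu\le1$ by (A.3). Taking $\alpha=1/(1+\eta)$ gives $s(1-\nu^2)\le2\bar s\eta+C_\eta/i$. This also holds at the smallest point, $s=\eta$. Now

$$A(s)-B\le r_{i,s}(x)+\tfrac12ps(1-\nu^2)+(\max(1,\nu)-1)B .$$

Consequently, with $C$ independent of $\eta$,

$$\min_{\mathcal S}F_i-\min_{\mathcal S}F_{i-1}\le C\eta+C_\eta/i+\sum_{s\in\mathcal S}r_{i,s}(x).$$

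Summing over $i$ and using (A.7), we find $E_x\min_{\mathcal S}F_n\le E_xF_0+C\eta n+o(n)$.

*Step 3: conclusion.* Jensen's inequality gives

$$F_0\le E\min\mathcal H_0,\qquad F_n(s)\ge E\min\mathcal H_n-\beta^{-1}\big(\log\#T_n+\tfrac32n^{3/4}\big).$$

For every $s$ we have $\mathcal H_n(t)\ge N(|mZ+St|_n+\lambda_n(t))$. Divide by $N$, and let $n\to\infty$, $\eta\to0$ and $\beta\to\infty$, in that order. $\square$

**Proof of Theorem 2.1.** Take any sequence of instances with $n\to\infty$, and fix $0<\delta<1$. It suffices to prove (2.1) along a subsequence, with error $C\delta+o(1)$, where $C$ depends only on $p$ and $L$. We may assume $\inf\lambda=0$. Both infima are then non-negative, and the expectation on the right is at most $2L$.

*Step 1: the errors.* Choose $\varepsilon$ with $\psi(\varepsilon)\le\delta$. By (A.1), at most $\varepsilon n$ of the $e_i$ are longer than $K=pL/(\bar h\varepsilon)$. Replace these by zero, obtaining $e'$. By Lemmas A.1 and A.2, the left side of (2.1) decreases by at least $D_n(e)-D_n(e')-\delta LC_0$. The right side decreases by at most $D_n(e)-D_n(e')$. So we may assume that all $\|e_i\|\le K$.

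By Helly's theorem, $q_e\to q$ in $L^2$ along a subsequence. Put $\xi=q(G(\|z\|))z/\|z\|$ with $z$ standard normal. Then $E\xi^Tz=\int hq=pm$, where $m=\lim D_n(e)$.

The law of $S$ is invariant under permutations of the $S_i$, and under multiplying each $S_i$ on the left by its own orthogonal matrix. So the left side of (2.1) depends on $e$ only through $q_e$, and by (1.2) it is Lipschitz in $q_e\in L^2$. At a cost $o(1)$, we may therefore replace $e$ by $\xi^{(n)}=(\xi_1,\dots,\xi_n)$ on the left, and $D_n(e)$ by $m$ on the right.

*Step 2: the set.* We may take each subspace in (ii) to be non-zero. It then contains $\exp(O(n))$ points, with lengths in $\{\delta,2\delta,\dots,\lceil L/\delta\rceil\delta\}$, which approximate its ball of radius $L$ to within $2\delta$. Move each $t\in T$ to such a point in its own subspace. Give that point the infimum of $\lambda$ over all $t$ moved to it. Each side of (2.1) changes by at most $2\delta C_0$. Now $\log\#T=O(n)$, and $T$ lies on a fixed finite family of spheres.

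*Step 3: the criterion.* On $\mathcal E$ we have $|\xi^{(n)}+St|_n\le K_1:=K+(L+1)C_0$ for all $t\in T$. Choose a finite sum $h_0(u)=\sum_jb_j1\{u>1-\alpha_j\}\le h(u)$, with $b_j>0$ and $0<\alpha_j<1$, such that $\eta=\|h-h_0\|_2$ satisfies $\eta(1+K_1^2)\le\delta$. For $\tau_j\ge0$, put

$$\rho_\tau(y)=\sum_jb_j\big(\alpha_j\tau_j+(\|y\|-\tau_j)_+\big)+\tfrac12\eta(1+\|y\|^2).$$

Let $V$ be square integrable, and let $q_V$ be the quantile function of $\|V\|$. As in Rockafellar and Uryasev (2000),

$$\int_{1-\alpha}^1q_V=\min_{\tau\ge0}\{\alpha\tau+E(\|V\|-\tau)_+\},$$

and the minimum is attained at $q_V(1-\alpha)\le(E\|V\|^2/\alpha)^{1/2}$. Hence

$$\min_\tau E\rho_\tau(V)=\int h_0q_V+\tfrac12\eta(1+E\|V\|^2)\ge\int hq_V\ge EV^TW .\tag{A.9}$$

So every $\rho_\tau$ satisfies (A.2).

Now apply the equality in (A.9) to the empirical distribution of a vector $x$ with $|x|_n\le K_1$. The minimizing $\tau$ lies in a fixed bounded set, and $\rho_\tau$ is uniformly Lipschitz in $\tau$. Thus there is a finite set $\mathcal T$, independent of $n$, such that

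$$D_n(x)\ge\min_{\tau\in\mathcal T}\frac1N\sum_i\rho_\tau(x_i)-2\delta\qquad\text{whenever }|x|_n\le K_1 .\tag{A.10}$$

*Step 4: conclusion.* For each $\tau\in\mathcal T$ and each sphere meeting $T$, consider the minimum of $N^{-1}\sum\rho_\tau(\xi_i+S_it)+\lambda(t)$ over that part of $T$. By Proposition A.3, its mean is at least $E\min_T\{|mZ+St|_n+\lambda(t)\}-o(1)$.

Removing observation $i$ lowers this minimum by at most $N^{-1}\rho_\tau(\xi_i+S_it^{(i)})$, where $t^{(i)}$ is the minimizer without that observation. So its variance is $O(1/n)$. There are only finitely many such minima. By (A.10), with probability tending to one,

$$\min_T\{D_n(\xi^{(n)}+St)+\lambda(t)\}\ge E\min_T\{|mZ+St|_n+\lambda(t)\}-3\delta .$$

The left side is non-negative and the right side is bounded, so we may take expectations. $\square$

**Proof of Corollary 2.2.** Assume $\inf\lambda=0$ and, enlarging $L$ if necessary, $L>\sigma$. The difference of the infima is non-negative by (1.2). Apply Theorem 2.1 conditionally on $e=\sigma Z$, on the event $D_n(e)\le L$. We have $D_n(e)\to\sigma$ in probability, and the expectation on the right of (2.1) is a bounded 1-Lipschitz function of $D_n(e)\in[0,L]$. Hence the mean of the difference tends to zero. $\square$

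**Proof of Theorem 3.1.** Let $T=\{\mu-\theta:\theta\in\Theta,\ \|\theta-\mu\|\ge r\}$ and $e'=X'-S\mu$. We must bound $D_n(e'+St)-D_n(e')$ away from zero on $T$.

Take $\varepsilon$ with $\psi(\varepsilon)C_0\le c_0/2$. On $\mathcal E$, Lemma A.2 and the triangle inequality show that this difference is at least $c_0\|t\|/2-2\sigma_0$. That is at least 1 when $\|t\|\ge L_1:=(4\sigma_0+2)/c_0$. It remains to treat $T_1=\{t\in T:\|t\|\le L_1\}$, which we may assume non-empty. Put

$$\Phi(m)=\inf_{T_1}|mZ+St|_n-m|Z|_n .$$

By the triangle inequality, $\Phi$ is non-increasing in $m$.

Outside the event in (3.1), $|St|_n^2+2\sigma Z^TSt/N\ge0$ on $T_1$. If also $\mathcal E$ occurs, then

$$|\sigma_0Z+St|_n^2-\sigma_0^2|Z|_n^2\ge(1-\sigma_0/\sigma)|St|_n^2\ge(1-\sigma_0/\sigma)c_0^2r^2 .$$

If moreover $|Z|_n\le2$, this gives $\Phi(\sigma_0)\ge5c_1$ for a constant $c_1>0$. Hence

$$P(\Phi(\sigma_0)\ge5c_1)\ge1-\mathcal P(r,\sigma)-3\exp(-n/2).$$

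The variable $\Phi(\sigma_0)$ is a Lipschitz function of $(S,Z)$, with constant $(L_1+2\sigma_0)/\sqrt N$. If $E\Phi(\sigma_0)<4c_1$, the probability on the left would be at most $\exp(-c_2n)$ for a constant $c_2>0$. For small $c$ and large $n$, this contradicts $\mathcal P(r,\sigma)\le1-\exp(-cn)$.

So $E\Phi(D_n(e))\ge E\Phi(\sigma_0)\ge4c_1$. Apply Theorem 2.1 with $\max(L,L_1,\sigma_0)$ in place of $L$. Since $E|Z|_n\to1$, we get

$$E\inf_{T_1}D_n(e+St)\ge D_n(e)+3c_1$$

for large $n$. By Gaussian concentration, the infimum is at least $D_n(e)+2c_1$, except with exponentially small probability.

Finally, decrease $\varepsilon$ so that $\psi(\varepsilon)C_0L_1\le c_1$. On $\mathcal E$, Lemma A.2 then gives (3.2). Inequality (3.3) follows, since it is trivial when $\mathcal P(r,\sigma)>1-\exp(-cn)$. $\square$

**Proof of Corollary 3.2.** Under Gaussian errors, ties have probability zero. So $\mathcal P(r,\sigma)$ is the error probability of maximum likelihood at $\mu$. Maximum likelihood minimizes the average error probability, and it remains to average (3.3) over $\mu$. $\square$

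**Proof of Theorem 4.1.** Let $B_b=\{x:|x|_n\le b\}$ and $\operatorname{vr}(K)=(\operatorname{vol}K/\operatorname{vol}B_1)^{1/N}$. Recall that $\operatorname{vol}B_1=(2\pi)^{N/2}\exp(N/2+o(N))$.

*Step 1: a necessary condition.* Suppose $(M_n)$ tolerates possibly random errors $e$ at level $\sigma$, and $P(|e|_n\le b)\to1$. Put $K_e=\{x\in B_{b'}:M_n(x)\le M_n(e)\}$. We claim that, for all $b'$ and all $\sigma'>\sigma$,

$$P(\operatorname{vr}(K_e)\ge\sigma')\to0 .\tag{A.11}$$

Let $\Theta_n$ consist of $\lceil(a/\sigma)^N\rceil$ orthogonal vectors of length $a>\sigma$. The $S\theta$ are independent Gaussian codewords, and their rate $\log(a/\sigma)$ is below $\frac12\log(1+a^2/\sigma^2)$. By Shannon's random coding theorem, least squares succeeds at level $\sigma$ (Cover and Thomas, 2006, Chapter 9).

With probability tending to one, $X=S\mu+e$ satisfies $|X|_n^2\le a^2+b^2+1$. Condition on such $X$ and $e$, with $\operatorname{vr}(K_e)\ge\sigma'$. The residuals $X-S\theta$, $\theta\ne\mu$, are independent. Since $K_e=-K_e$, Jensen's inequality shows that each lies in the interior of $K_e$ with probability at least

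$$\frac{\operatorname{vol}K_e}{(2\pi a^2)^{N/2}}\exp\Big(-N\frac{|X|_n^2+b'^2}{2a^2}\Big)\ge\Big(\frac{\sigma'}a\Big)^N\exp\Big(-N\frac{b^2+b'^2+1}{2a^2}-o(N)\Big).$$

For large fixed $a$, the product of this bound and $\#\Theta_n$ tends to infinity. Then some $\theta$ fits strictly better than $\mu$, with conditional probability tending to one. This proves (A.11).

*Step 2: normalization.* Suppose now that $(M_n)$ is invariant and efficient, and tolerates the given non-random $e$ at a level $\sigma<\limsup D_n(e)$. Choose $\sigma'$ between these two numbers, and put $e'=e/\sigma'$. Along a subsequence, $D_n(e')\ge1+3c$ and $|e'|_n\le b$, for constants $0<c<1$ and $b\ge1$. Put $\eta=c/b^2$ and $\delta=c\eta/2$.

Rescale $M_n$ so that $K=\{M_n\le1\}$ satisfies $P(Z\in K)=1-\delta$. With probability $\delta$ we have $K_Z\supset K\cap B_{b'}$. Efficiency and (A.11) therefore give

$$\limsup\operatorname{vr}(K\cap B_{b'})\le1\qquad\text{for every }b' .\tag{A.12}$$

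Let $A=\{x\in K:1-n^{-1/4}\le|x|_n\le2\}$. Then $P(Z\in A)\to1-\delta$, and the density of $Z$ on $A$ is at most $\exp(o(N))/\operatorname{vol}B_1$. Thus $\liminf\operatorname{vr}(A)\ge1$.

If $M_n(e)\ge\sigma'$, then $K_e\supset\sigma'A$ for $b'=2\sigma'$. By (A.11), applied with a number between $\sigma$ and $\sigma'$, this happens only finitely often. So $e'\in K$ for large $n$.

*Step 3: enlarging the volume.* Let $\mathcal C$ be the convex hull of all vectors with the same unordered lengths as $e'$. By invariance, $\mathcal C\subset K\cap B_b$. Let $\Pi(x)$ maximize $u^Tx-\eta\|u\|^2/2$ over $u\in\mathcal C$. This is the projection of $x/\eta$ onto $\mathcal C$, and it is the gradient of a convex function. Its Jacobian matrix $\Pi'$ has eigenvalues in $[0,1/\eta]$ almost everywhere.

We have $\max_{\mathcal C}u^Tx=n\int q_{e'}q_x$. Gaussian integration by parts therefore gives, for large $n$,

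$$E\operatorname{tr}\Pi'(Z)=EZ^T\Pi(Z)\ge N\big(D_n(e')-o(1)-\eta b^2/2\big)\ge N(1+2c).$$

Since $0\le\operatorname{tr}\Pi'\le N/\eta$ and $\delta/\eta=c/2$, it follows that $E[\operatorname{tr}\Pi'(Z)\mid Z\in A]\ge N(1+c)$.

Put $\tau=c\eta^2/2$ and $\Psi(x)=(1-\tau)x+\tau\Pi(x)$. This map is Lipschitz and injective, and it sends $A$ into $K\cap B_{2+b}$. From $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, we obtain

$$E[\log\det\Psi'(Z)\mid Z\in A]\ge N(\tau c-\tau^2/\eta^2)=Nc^2\eta^2/4 .$$

By the density bound on $A$ and Jensen's inequality,

$$\operatorname{vol}\Psi(A)=\int_A\det\Psi'\ge\operatorname{vol}B_1\,\exp\big(Nc^2\eta^2/4-o(N)\big).$$

This contradicts (A.12). $\square$
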